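# A Short Proof of the Holt-Klee Condition for Fans and Grids

Claude

*Autonomous unpublished manuscript*

**Abstract** Gärtner, Morris and Rüst proved that the dual graph of a complete pointed fan in $\mathbb{R}^d$, oriented by a vector in general position, has $d$ internally disjoint directed paths from source to sink. We give a shorter proof. After Menger's theorem has been applied, it only remains to solve at most $d-1$ independent linear equations and to follow a greedy path. The same argument applies directly to the reduced costs of a generic P-matrix generalized linear complementarity problem (PGLCP), and it shows that the induced grid orientation satisfies the Holt-Klee condition.

## 1 Introduction

A *complete pointed fan* is a face-to-face decomposition of $\mathbb{R}^d$ into finitely many polyhedral cones that contain no lines. Its $d$-dimensional cones are the vertices of the *dual graph*, where two cones are adjacent if they share a facet. A vector $q$ that is parallel to none of these facets orients the graph: each facet is crossed in the direction of $q$. There is one source and one sink, but there may be directed cycles.

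For the normal fan of a $d$-polytope, this is the graph of the polytope, oriented by a linear objective function. Holt and Klee [10] strengthened Balinski's theorem [1] by showing that such a digraph has $d$ internally disjoint directed paths from source to sink. Gärtner, Morris and Rüst [7] extended this to all complete pointed fans. They deduced that the *Holt-Klee condition*, which asks for such paths in every face, holds for the unique sink orientations of grids that come from generic PGLCP. The condition is one of the few known combinatorial tests that separate geometric from abstract orientations [6].

### 1.1 Statement of Results

#### 1.1.1 Fans

We reprove Theorem 4.3 of [7] in full generality (Corollary 3.2). The fan need not be simplicial or polytopal, and source and sink may be adjacent.

Here is the idea. Move along a line in direction $q$, and label each arc with the time at which the line crosses the hyperplane of that arc. Starting at the source and always taking the outgoing arc of smallest label, we reach the sink. This path cannot visit a vertex at which some outgoing label is smaller than some incoming label. Labels depend linearly on the position of the line, so a single linear inequality keeps the path away from a given vertex. Each vertex other than source and sink offers $d-1$ independent inequalities of this kind. Hence any $d-1$ such vertices can be avoided simultaneously.

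#### 1.1.2 Grids

The proof uses only two local properties of the labels, together with the uniqueness of source and sink. For a generic PGLCP, the local properties follow from the formula for one pivot step. We obtain Corollary 4.4 of [7], along with the unique sink property itself (Corollary 4.3). In [7], this step goes through a dual matrix, the existence theorem of Cottle and Dantzig [3], and a proof that the complementary cones form a fan. We need none of the three.

#### 1.1.3 Earlier Proofs

The reduction to Menger's theorem is due to Holt and Klee. Their proof for polytopes goes on with affine transformations and projections; see the discussion in [5]. The undirected connectivity theorem of Hathcock and Yu [9] uses separation and induction over hyperplane sections.

The only earlier proof for fans that we know is the one in [7], and it is the closest to ours. It projects the cones to be avoided along $q$ and obtains a linear form for each of them from Gordan's theorem. It then perturbs these forms to make them independent, applies Stiemke's theorem, and traces two line segments through the fan. We keep from [7] the plan of excluding each cone by one linear form. The simplification is that suitable forms are already at hand, as differences of two facet equations, and that a rank count allows us to pick them independent. The projection, both theorems of the alternative, and the perturbation of the forms all disappear. We also treat an arc from source to sink, a case that the version of Menger's theorem quoted in [7] does not cover.

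The ingredients themselves are classical. The differences are those formed in Fourier-Motzkin elimination [13]. The greedy path is the parametric simplex path of Gass and Saaty [8], known for polytopes as a shadow vertex path or coherent monotone path; see [2] for its description by slopes.

## 2 Basics

Digraphs are finite and loopless, with at most one arc between any two vertices. A *source* has no incoming arc, and a *sink* has no outgoing arc. Distinct directed paths with the same two ends are called *disjoint* if they have no other vertex in common.

Given vertices $s\ne s'$, an *obstacle* is a vertex other than $s$ and $s'$, or the arc $(s,s')$ if it exists.

**Theorem 2.1** (Menger) *Let $d\ge1$. If every set of at most $d-1$ obstacles is avoided by some directed path from $s$ to $s'$, then there are $d$ disjoint directed paths from $s$ to $s'$.*

Without the arc $(s,s')$, this is the usual directed vertex version [12, Sect. 9.1]. If the arc is present, delete it, apply the usual version with $d-1$ in place of $d$, and use the arc as the last path.

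### 2.1 Labelings

**Definition 2.2** Let $V$ be a real vector space of dimension $d\geq 1$, and let $q\in V$. Assign to each arc $e$ of a digraph a linear form $\ell_e$ on $V$ with $\ell_e(q)=1$. For a vertex $v$, set

$$K(v)=\{x\in V \mid \ell_e(x)\ge 0 \text{ for all } e \text{ entering } v,\ \ \ell_f(x)\le 0 \text{ for all } f \text{ leaving } v\}.$$

The assignment is a *$d$-dimensional labeling* if the following hold.

(i) At each vertex, the forms of the incident arcs are pairwise distinct and have rank $d$.

(ii) If $e=(u,v)$ is an arc, $x\in K(u)$ and $\ell_e(x)=0$, then $x\in K(v)$.

### 2.2 Fans

A *fan* $\mathcal F$ in $\mathbb{R}^d$, $d\geq 1$, is a finite set of nonempty polyhedral cones that is closed under taking nonempty faces, and in which any two cones meet in a common face [13]. We assume that it is *complete* (the cones cover $\mathbb{R}^d$) and *pointed* ($\{0\}\in\mathcal F$). Its $d$-dimensional cones are called *cells*.

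Each facet of a cell belongs to exactly one other cell, and the two cells lie on opposite sides of it. This is standard.[^1]

Let $q$ be in *general position*, meaning that it lies on no hyperplane spanned by a $(d-1)$-dimensional cone of $\mathcal F$. The digraph $\Gamma_{q,\mathcal F}$ has the cells as vertices. It has an arc $e=(C,C')$ whenever $C\cap C'$ spans a hyperplane $H_e$ and $q$ is on the side of $H_e$ that contains $C'$. Let $\ell_e$ be the linear form that vanishes on $H_e$ and has $\ell_e(q)=1$.

**Observation 2.3** *These forms are a $d$-dimensional labeling of $\Gamma_{q,\mathcal F}$, and $\Gamma_{q,\mathcal F}$ has exactly one source and one sink.*

*Proof* The arcs at a cell $C$ correspond to its facets, and the inequalities defining $K(C)$ are its facet inequalities. Thus $K(C)=C$. Distinct facets have distinct forms. A common zero $x$ of these forms satisfies $\pm x\in C$, so $x=0$ by pointedness. This gives (i). Property (ii) says that $C\cap H_e\subseteq C'$ for $e=(C,C')$, which holds because $C\cap H_e$ is the common facet.

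A cell $C$ is a sink if and only if $q\in K(C)=C$. The cells cover $\mathbb{R}^d$, their interiors are disjoint, and $q$ is on no facet. Hence there is exactly one sink. Likewise, the only source is the cell containing $-q$. □

[^1]: For completeness, let $x$ be in the relative interior of a facet $W$ of the cell $C$. Some cone $C'\in\mathcal F$ contains a sequence of points strictly beyond $W$ that converges to $x$. The common face $C\cap C'$ contains $x$, and it is not $C$, since otherwise $C'=C$. So it is $W$, and $C'$ is a cell on the other side of $W$. Two cells with facet $W$ on the same side share interior points near $x$ and therefore coincide.

## 3 The Holt-Klee Condition

**Theorem 3.1** *If a digraph has a $d$-dimensional labeling, exactly one source and exactly one sink, then it has $d$ disjoint directed paths from the source to the sink.*

With Observation 2.3, this yields the theorem of Gärtner, Morris and Rüst.

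**Corollary 3.2** *Let $\mathcal F$ be a complete pointed fan in $\mathbb{R}^d$, and let $q$ be in general position. Then $\Gamma_{q,\mathcal F}$ has $d$ disjoint directed paths from the source to the sink.*

Given $w\in V$, we call the number $\ell_e(w)$ the *label* of the arc $e$. The vector $w$ is *tie-free* if arcs with a common vertex have distinct labels. By (i), this excludes only finitely many hyperplanes, so every nonempty open subset of $V$ contains a tie-free vector.

A vertex is *sorted* if each of its incoming labels is smaller than each of its outgoing labels. The *greedy walk* from a vertex keeps following the outgoing arc of smallest label.

**Lemma 3.3** *In a digraph with a labeling, let $w$ be tie-free. The greedy walk from a sorted vertex is a path that visits only sorted vertices and ends in a sink.*

*Proof* Since $\ell_e(tq-w)=t-\ell_e(w)$, we have

$$tq-w\in K(v)\quad\Longleftrightarrow\quad \ell_e(w)\le t\le \ell_f(w)\ \text{ for all $e$ entering and all $f$ leaving } v. \tag{1}$$

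Let $u$ be sorted, and let $f=(u,v)$ be its outgoing arc of smallest label $t$. By (1), the point $tq-w$ lies in $K(u)$. The form $\ell_f$ vanishes there, so the point lies in $K(v)$ by (ii). As there are no ties, (1) shows that $v$ is sorted.

Thus all visited vertices are sorted, and labels increase strictly along the walk. The walk therefore repeats no vertex, and it can stop only in a sink. □

*Proof of Theorem 3.1* Let $s$ be the source and $s'$ the sink. They are distinct, because (i) rules out isolated vertices. The source is sorted for every $w$, so for tie-free $w$ the greedy walk from $s$ is a path to $s'$. By Theorem 2.1, it suffices to make this path avoid given obstacles $o_1,\dots,o_m$, where $m\le d-1$.

For an obstacle that is a vertex $v$, or the arc $a=(s,s')$, define respectively

$$D(v)=\{\ell_e-\ell_f \mid e \text{ enters } v,\ f \text{ leaves } v\},\qquad D(a)=\{\ell_a-\ell_f\mid f \text{ leaves } s\}.$$

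If some form in $D(o)$ is positive at $w$, the path avoids $o$. Indeed, in the first case $v$ is not sorted, and in the second case $a$ is not the arc chosen at $s$.

Each $D(o)$ has rank at least $d-1$. To see this for a vertex $v$, note that $v$ has both incoming and outgoing arcs. Hence $D(v)$ together with one incoming form generates all outgoing forms, and then all incoming ones. Similarly, $D(a)$ together with $\ell_a$ generates all forms at $s$. In both cases, (i) gives the bound.

We can therefore choose $h_i\in D(o_i)$ outside the span of $h_1,\dots,h_{i-1}$, successively for $i=1,\dots,m$. These forms are independent, so the system

$$h_1(w)=\dots=h_m(w)=1$$

has a solution. Close to it, there is a tie-free $w$ with $h_i(w)>0$ for all $i$. Its greedy path avoids all the obstacles. □

**Example 3.4** Let $\mathcal F$ be the fan of orthants, with $q=(1,\dots,1)^T$. Identify a cell with the set $I\subseteq\{1,\dots,d\}$ of coordinates that are nonnegative on it. The arc from $I$ to $I\cup\{i\}$ has label $w_i$, and the greedy path adds the coordinates in order of increasing $w_i$. It avoids $I$ as soon as $w_i>w_j$ for some $i\in I$ and $j\notin I$. The proof picks one such pair $\{i,j\}$ for each forbidden cell, in such a way that the pairs form a forest.

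## 4 PGLCP-induced Orientations

We use the setting of [7]. The set $[N]=\{1,\dots,N\}$ is partitioned into $n$ nonempty *blocks*. A vertex of the *grid* is a set $J\subseteq[N]$ with exactly one element from each block. For $j\notin J$, the neighbor $J\triangleright j$ is obtained by exchanging $j$ for the element of $J$ in the same block. If $S\subseteq [N]$ meets every block, the vertices $J\subseteq S$ induce the *subgrid* $G(S)$.

A PGLCP instance consists of $c\in\mathbb{R}^N$ and a matrix $A\in\mathbb{R}^{n\times N}$ with *property P*: the determinants $\det A_J$, with columns in block order, are nonzero and have the same sign for all vertices $J$. The *reduced cost vector* of $x\in\mathbb{R}^N$ at $J$ is

$$\bar x(J)=x^T-x_J^TA_J^{-1}A .$$

It is the only vector that vanishes on $J$ and is congruent to $x^T$ modulo the row space of $A$. We assume that $c$ is *generic*, meaning that $\bar c(J)_j\ne0$ whenever $j\notin J$. The induced orientation is given by

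$$J\to J\triangleright j\quad\Longleftrightarrow\quad \bar c(J)_j<0. \tag{2}$$

**Lemma 4.1** *If $N>n$, then (2) orients every edge in exactly one direction, and the resulting digraph has an $(N-n)$-dimensional labeling.*

*Proof* Let $V$ be $\mathbb{R}^N$ modulo the row space of $A$, and let $q$ be the class of $c$. For each $J$, the $N-n$ forms $x\mapsto\bar x(J)_j$, $j\notin J$, are a system of coordinates on $V$.

Consider the edge $e$ between $J$ and $J'=J\triangleright j$, where $j$ replaces $j'$ in block $i$. The $i$th row $r$ of $A_J^{-1}A$ vanishes on $J\cap J'$ and has $r_{j'}=1$. By Cramer's rule, $r_j=\det A_{J'}/\det A_J>0$. The characterization of reduced costs now gives

$$\bar x(J')=\bar x(J)-\frac{\bar x(J)_j}{r_j}\,r,\qquad\text{in particular}\qquad \bar x(J')_{j'}=-\frac{\bar x(J)_j}{r_j}. \tag{3}$$

So $e$ gets exactly one direction, and the form

$$\ell_e(x)=\frac{\bar x(J)_j}{\bar c(J)_j}=\frac{\bar x(J')_{j'}}{\bar c(J')_{j'}}$$

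is the same from both ends. We have $\ell_e(q)=1$, and (i) holds because the forms at $J$ are independent. By (2), $K(J)=\{x\mid \bar x(J)\ge0\}$. If $\ell_e(x)=0$, then $\bar x(J')=\bar x(J)$ by (3), which gives (ii). □

**Lemma 4.2** *The orientation (2) has exactly one sink and exactly one source.*

The proof follows two familiar patterns: existence by parametric pivoting [4], and uniqueness by convex combinations of columns (compare [11]).

*Proof* We may assume $N>n$. Take any vertex $J$ and a tie-free $w$ with $\bar w(J)_j<0$ for all $j\notin J$. The incoming labels at $J$ are negative and the outgoing ones positive. So $J$ is sorted, and Lemma 3.3 provides a sink.

Let $J$ and $J'$ be sinks, so that $\bar c(J)\geq 0$ and $\bar c(J')\ge0$. Write $\bar c(J')-\bar c(J)=y^TA$. This vector is nonnegative on $J$ and nonpositive on $J'$. Hence, for each $i$, some convex combination $b_i$ of the $i$th columns of $A_J$ and $A_{J'}$ satisfies $y^Tb_i=0$. By multilinearity, $\det(b_1,\dots,b_n)$ is a convex combination of determinants $\det A_{J''}$ of vertices $J''$. It is nonzero by property P, so $y=0$ and $\bar c(J)=\bar c(J')$. Since $c$ is generic, the zeros of this vector determine the vertex, and $J=J'$.

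Replacing $c$ with $-c$ reverses all arcs, which gives the statement about sources. □

**Corollary 4.3** *Let $A$ have property P, and let $c$ be generic. Under the orientation (2), every nonempty subgrid $G(S)$ has a unique source, a unique sink, and $|S|-n$ disjoint directed paths from the former to the latter. In other words, (2) is a unique sink orientation that satisfies the Holt-Klee condition.*

*Proof* The orientation of $G(S)$ is induced by the instance $(A_S,c_S)$, which inherits property P and genericity. If $|S|=n$, the subgrid is a single vertex and there is nothing to prove. Otherwise, apply Lemmas 4.1 and 4.2 and Theorem 3.1 to this instance. □
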